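# The Limit of a Free Lunch: Slow Gradient Averaging Makes Newton Sketch Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much gradient averaging an online sketched Newton method can tolerate. Wang, Ye and Na (2026) proved that a moving average of gradients removes the statistical cost of a fixed number of sketching steps, provided the averaging weight $\eta_t\asymp t^{-\eta}$ dominates the stepsize $\varphi_t\asymp t^{-\varphi}$. We show that this restriction cannot be dropped. In every dimension $d\ge4$, we construct one smooth, strongly convex objective, with condition number arbitrarily close to one, on which the method fails for all $1/2<\varphi<\eta<1$ and *every* fixed number of Kaczmarz steps. With positive probability, the iterates escape to infinity at the exact rate $t^{(\eta-\varphi)/4}$, while the gradient estimate tends to zero and the averaged iterate converges to a wrong point. For accurate solvers and suitable starts, this probability is close to one. We also find the exact cost of avoiding the failure. If the solver contracts at rate $\rho$, the critical number of sketching steps at iteration $t$ is $(\eta-\varphi)\log t/(2\log(1/\rho))$. A smaller leading constant permits divergence, and a larger one restores the minimax optimal covariance.

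## 1 Introduction

Consider the estimation of
$$x^\star=\arg\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\mathbb E[F(x;\xi)],$$
from independent samples $\xi_0,\xi_1,\dots$. The benchmark for an online method with iterates $x_t$ and averages $\bar x_t=t^{-1}\sum_{i<t}x_i$ is
$$\sqrt t\,(\bar x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Omega),\qquad \Omega=(B^\star)^{-1}\operatorname{Cov}(\nabla F(x^\star;\xi))(B^\star)^{-1},\tag{1}$$
where $B^\star=\nabla^2f(x^\star)$. Averaged SGD attains this limit (Polyak and Juditsky, 1992), and the limit is locally minimax optimal (Duchi and Ruan, 2021).

Sketched Newton methods use curvature at low cost by applying a few randomized projections to each Newton system (Na and Mahoney, 2025). The projections add variance to the limit (Wang, Du and Na, 2026; Du et al., 2026). Wang, Ye and Na (2026) recovered (1) by giving the solver the moving average $m_t=(1-\eta_t)m_{t-1}+\eta_tg_t$ of the sample gradients $g_t$. Their theorem requires $1/2<\eta<\varphi<1$.

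There are two reasons to suspect that $\eta<\varphi$ is only a feature of the proof. First, their bound on the second moment of the sketching noise is $O(\eta_t)$, which improves as the averaging gets slower. Second, the unpreconditioned method is the stochastic heavy ball, which also converges when $\eta_t/\varphi_t$ is constant or tends to zero (Gadat et al., 2018). This raises the question:

*Does a fixed sketching budget still suffice when $\eta\ge\varphi$, and if not, how many sketching steps are needed?*

We show that it does not suffice, and we determine the required budget. The table gives the worst case for Kaczmarz sketches with $\varphi,\eta\in(1/2,1)$.

| Regime | Sketching steps needed for (1) | Source |
|---|---|---|
| $\eta<\varphi$ | fixed, independent of the schedules | Wang, Ye and Na (2026) |
| $\eta=\varphi$ | fixed, of order $\log(\varphi_t/\eta_t)$ when this ratio is large | Theorem 3.3(c), Corollary 4.3(c) |
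| $\eta>\varphi$ | $\dfrac{\eta-\varphi}{2\log(1/\rho)}\log t$, with sharp constant | Corollary 4.4 |

The closest earlier instability results concern second-order dynamics driven by a field that is not a gradient. Attouch and Maingé (2011) found a sharp damping threshold for such fields. Ochoa et al. (2025) showed that a small linear skew term can destabilize Nesterov's equation. In both works the skew field is prescribed in advance. The heavy-ball cycles of Lessard et al. (2016) and Goujaud et al. (2023) use constant stepsizes. In our example the oracle is the gradient of a strongly convex function, the stepsizes vanish, and the preconditioner is learned from exact Hessians.

The construction faces three **challenges**.

**(a)** The linear counterexamples are unavailable. The mean sketched inverse $Q(B)$ is generally nonsymmetric, but $Q(B)B$ is symmetric. Once $B$ equals the Hessian of a quadratic, the skew term disappears.

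**(b)** The Hessian average adapts to the trajectory and can cancel a nonlinear perturbation. We use a vortex whose gradient exerts a steady torque and whose Hessian averages to zero along the orbits.

**(c)** The solver error is exponentially small in the number of sketching steps. To find the critical budget, we must average oscillations whose frequencies merge as $t\to\infty$.

Our **contributions** are the following.

**(a)** We prove divergence, with its exact rate, on a problem that satisfies the assumptions of Wang, Ye and Na (2026) on the objective, the noise and the sketches (Theorem 3.3). The construction covers Kaczmarz, block-coordinate and Rademacher sketches.

**(b)** We prove (1) for $\eta\ge\varphi$ under a bound on the skew part of $Q(B)$ (Theorem 4.2). In particular, Gaussian sketches keep the free lunch with a fixed budget. Earlier limit theorems for momentum methods include Gadat et al. (2018), Barakat et al. (2021) and Tang et al. (2023). Ours allows $\eta_t/\varphi_t\to0$ together with a learned, random, nonsymmetric preconditioner.

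**(c)** The two theorems meet at a logarithmic budget, including its leading constant (Corollary 4.4).

**Notation.** Vectors carry the Euclidean norm and matrices the operator norm. We identify $\mathbb R^2$ with $\mathbb C$, and $\mathrm i$ is the imaginary unit. A bar on a complex quantity denotes conjugation. The positive constants $c,C$ are deterministic and may change between lines.

## 2 Preliminaries

We describe the method of Wang, Ye and Na (2026), allowing the number of sketching steps to grow.

• **Gradient and Hessian averaging.** Let $g_t=\nabla F(x_t;\xi_t)$ and $H_t=\nabla^2F(x_t;\xi_t)$. The initial point $x_0$ and matrix $B_0\succ0$ are deterministic, and $m_0=g_0$. For $t\ge1$,
$$m_t=(1-\eta_t)m_{t-1}+\eta_tg_t,\qquad \tilde B_t=\frac1t\sum_{i<t}H_i,\qquad B_t=\operatorname{Clip}(\tilde B_t).\tag{2}$$
Here Clip projects the eigenvalues onto a fixed interval $[\gamma_B,\Upsilon_B]\subset(0,\infty)$.

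• **The accelerated solver.** For $B\succ0$ and a random sketch $S$, let $\tilde Z=BS(S^\top B^2S)^\dagger S^\top B$ and $Z(B)=\mathbb E\tilde Z$. We assume $Z(I)\succ0$, which implies $Z(B)\succ0$ for every $B\succ0$. Put
$$\mu=\lambda_{\min}(Z),\quad \nu=\|Z^{-1/2}\mathbb E[\tilde ZZ^{-1}\tilde Z]Z^{-1/2}\|,\quad s=\sqrt{\mu/\nu},\quad \rho(B)=1-s.$$
To solve $B\mathbf z=-m$, the solver starts at $\mathbf z_0=\mathbf v_0=0$. It draws independent copies $S_j$ of $S$ and performs $\tau$ steps of
$$\mathbf y_j=\frac{\mathbf z_j+s\mathbf v_j}{1+s},\qquad \mathbf w_j=BS_j(S_j^\top B^2S_j)^\dagger S_j^\top(B\mathbf y_j+m),$$
$$\mathbf z_{j+1}=\mathbf y_j-\mathbf w_j,\qquad \mathbf v_{j+1}=(1-s)\mathbf v_j+s\mathbf y_j-(s/\mu)\mathbf w_j.$$
Kaczmarz sketching takes $S$ uniform on the coordinate vectors.

The output is $\mathbf z_\tau=-\tilde Qm$, where $\tilde Q=(I-\tilde K)B^{-1}$ does not depend on $m$. Its mean is $Q_\tau(B)=(I-K_\tau(B))B^{-1}$. Taking expectations in the error recursion gives $K_\tau(B)=p_\tau(Z(B))$, where
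$$p_\tau(\lambda)=\begin{pmatrix}1&0\end{pmatrix}M(\lambda)^\tau\begin{pmatrix}1\\1\end{pmatrix},\qquad M(\lambda)=\frac1{1+s}\begin{pmatrix}1-\lambda&s(1-\lambda)\\ s(1-\lambda/\mu)&1-\lambda/\nu\end{pmatrix}.\tag{3}$$

**Lemma 2.1** (Gower et al., 2018; Wang, Du and Na, 2026, Section 2.2 and Lemma 3.6). *We have $1\le\nu\le1/\mu$ and $\mathbb E\|\tilde Ky\|^2\le2\rho(B)^\tau\|y\|^2$ for every $y$. For $\lambda\in[\mu,1]$, the spectral radius of $M(\lambda)$ is at most $\rho(B)$.*

Iteration $t$ runs $\tau_t$ steps on $B_t$ with fresh sketches and sets
$$x_{t+1}=x_t-\varphi_t\tilde Q_tm_t.\tag{4}$$
The schedules are
$$\varphi_t=\frac{C_\varphi}{(t+1)^\varphi},\qquad \eta_t=\frac{C_\eta}{(t+1)^\eta},\qquad \tau_t=\tau_0+\lfloor C_\tau\log(t+1)\rfloor,$$
with $\varphi,\eta\in(1/2,1)$, $C_\varphi>0$, $C_\eta\in(0,1]$ and $C_\tau\ge0$. A fixed budget means $C_\tau=0$.

Let $\mathcal F_t$ be generated by the samples and sketches of iterations $0,\dots,t$. Given $\mathcal F_{t-1}$, the matrix $\tilde Q_t$ is independent of $\xi_t$ and has mean $Q_t=Q_{\tau_t}(B_t)$.

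• **The known guarantee.** Wang, Ye and Na (2026) consider strongly convex objectives with bounded Lipschitz Hessian, under moment conditions on the samples and sketches. They prove $x_t\to x^\star$ almost surely and (1) when $\eta<\varphi$, the clipping interval contains the spectrum of $B^\star$, and the fixed budget satisfies
$$\tau_0\,\rho(B_t)^{\tau_0-2}\le\gamma_B/(8\Upsilon_B)\quad\text{for all }t.\tag{5}$$
Our critical constant for $\eta>\varphi$ is
$$C^\star(\rho)=\frac{\eta-\varphi}{2\log(1/\rho)}.$$

## 3 Divergence with Slow Gradient Averaging

We first choose the Hessian at infinity, then construct the objective, and then state the lower bound.

**Definition 3.1.** A matrix $A\succ0$ is *admissible* if the eigenspace $E$ of the smallest eigenvalue of $Z(A)$ has dimension two and $AE\cap E=\{0\}$.

Let $q_1,\dots,q_d$ be orthonormal eigenvectors of $Z(A)$, with eigenvalues $\mu=\lambda_1=\lambda_2<\lambda_3\le\dots\le\lambda_d$. Define the frequencies $\sigma_j(\tau)=\sqrt{1-p_\tau(\lambda_j)}$.

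**Lemma 3.2.**

**(a)** *If $A$ is admissible, there are $\tau_A\ge1$ and $c_A>0$ such that, for all $\tau\ge\tau_A$, the frequencies are real and*
$$\sigma_1(\tau)\ge c_A,\qquad c_A\rho(A)^\tau\le\sigma_j(\tau)-\sigma_1(\tau)\le\sigma_1(\tau)/2\quad(j\ge3).\tag{6}$$

**(b)** *For Kaczmarz sketches with $d\ge4$, every number in $(1-1/d,1)$ equals $\rho(A)$ for some admissible $A$. There are admissible matrices arbitrarily close to $I$ with $\tau_A=1$.*

**(c)** *For $d\ge4$, admissible matrices also exist when $S$ selects a uniform subset of $k$ coordinates, $1\le k<d$, and when $S$ is a Rademacher vector.*

Fix an admissible $A$ and put $U=(q_1,q_2)$. Since $(U,A^{-1}U)$ has rank four, some $W\in\mathbb R^{d\times2}$ satisfies
$$U^\top W=0,\qquad U^\top A^{-1}W=-I_2.\tag{7}$$
Regard $u=U^\top x$ and $v=W^\top x$ as complex numbers, and set $h(x)=\operatorname{Im}(v/u)$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For any prescribed $x^\star\ne0$ and any $L>2\|x^\star\|$, define
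$$f(x)=\frac12x^\top Ax-\Big\{1-\chi\Big(\frac{\|x\|}L\Big)\Big\}x^\top Ax^\star+\chi\Big(\frac{\|x\|}L\Big)\chi\Big(\frac{2|u|}{\|x\|}\Big)h(x).\tag{8}$$
The samples are $F(x;\xi)=f(x)+\xi^\top x$ with $\xi\sim\mathcal N(0,I)$.

The last term of (8) is a fixed smooth function of $x/L$, homogeneous of degree zero outside the unit ball. Hence $f$ is smooth, has bounded third derivatives, and satisfies $\sup_x\|\nabla^2f(x)-A\|=O(1/L)$. On $\{\|x\|\le L/2\}$ we have $\nabla f(x)=A(x-x^\star)$. On
$$\mathcal D=\{x:L\le\|x\|\le2|u|\},$$
$f$ and its derivatives agree with those of $x^\top Ax/2+h(x)$.

Let $\mathcal B$ be a small closed ball of positive definite matrices around $A$. By (6) and Lemma B.1, we may assume that $\|Q_\tau(B)^{-1}\|$ is bounded over $B\in\mathcal B$ and $\tau\ge\tau_A$. Take $L$ so large that every Hessian of $f$ lies in $\mathcal B$. Let the clipping interval contain the spectra of all matrices in $\mathcal B$, so that clipping never acts. Put $\bar\rho=\max_{\mathcal B}\rho<1$. None of these choices depends on the schedules.

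**Theorem 3.3.** *Run (2) and (4) on (8) with $\tau_0\ge\tau_A$, and let $\sigma=\lim_t\sigma_1(\tau_t)$. Let $\mathcal E$ be the event that*
$$\frac{\|x_t\|}{(\varphi_t/\eta_t)^{1/4}}\to\sqrt\sigma,\qquad m_t\to0,\qquad B_t\to B^\star=A,\qquad \bar x_t\to0\ne x^\star.$$

**(a)** *If $\eta>\varphi$ and $0\le C_\tau<C^\star(\rho(A))$, then $\mathbb P(\mathcal E)>0$ for every $x_0$ and every $B_0\in\mathcal B$.*

**(b)** *If $\eta>\varphi$ and $C_\tau=0$, there are $B_0\in\mathcal B$ and $C$, both independent of $\tau_0$, such that the starts $x_0=\Lambda q_1$ satisfy*
$$\liminf_{\Lambda\to\infty}\mathbb P(\mathcal E)\ge1-C\bar\rho^{\,\tau_0}.$$

**(c)** *There is $C$, independent of the schedules, with the following property. Suppose $\eta=\varphi$, $C_\tau=0$ and $C_\varphi/C_\eta\ge C\rho(A)^{-2\tau_0}$. Then, for every $x_0$ and $B_0\in\mathcal B$, with positive probability neither $x_t$ nor $\bar x_t$ has $x^\star$ as a limit point.*

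Condition (5) holds on this problem for all large $\tau_0$, so $\eta<\varphi$ cannot be removed from the known theorem. It cannot even be replaced by $\eta\le\varphi$. Part (b) shows that the worst-case failure probability tends to one as the solver becomes more accurate.

The failure needs both sketching and gradient averaging. With exact solves, the method converges on (8) by Corollary 4.3. Without gradient averaging, it converges for large $\tau_0$ by Wang, Du and Na (2026, Theorem 3.8).

**Remark 3.4 (Mechanism).** The following heuristic is not used in the proof. Put $\epsilon=\sqrt{\eta_t/\varphi_t}$ and freeze $B_t=A$. After a change of time, the mean motion within $E$ is
$$\ddot u+\epsilon\dot u+\sigma^2u=\sigma^2\,\mathrm i/\bar u.$$
The right side is a vortex, with zero curl but nonzero circulation. It sustains a circular orbit with $|u|^2=\sigma/\epsilon$.

The term $h$ also drives the coordinates orthogonal to $E$. With exact solves, they resonate with $u$ and their reaction prevents any gain of energy. Sketching shifts their relative frequency by about $\rho^\tau$. The reaction becomes negligible once $\epsilon\ll\rho^\tau$, which gives the threshold $C^\star$.

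## 4 Optimal Statistical Efficiency above the Threshold

### 4.1 Convergence and asymptotic normality

We now return to general objectives.

**Assumption 4.1.** The functions $f$ and $F(\cdot;\xi)$ are twice continuously differentiable, and $\mathbb E\nabla F(x;\xi)=\nabla f(x)$. The Hessian of $f$ is Lipschitz and satisfies $0\prec\gamma_HI\preceq\nabla^2f\preceq\Upsilon_HI$. Moreover, $\mathbb E\|\nabla F(x^\star;\xi)\|^2<\infty$ and $\sup_x\mathbb E\|\nabla^2F(x;\xi)\|^2<\infty$.

Compared with Wang, Ye and Na (2026), this asks for fewer gradient moments but does not let the Hessian noise grow with $x$. It holds for (8), and for linear and ridge-penalized logistic regression with nondegenerate Gaussian design.

In this section, $\mathcal B$ is any compact set of positive definite matrices that almost surely contains every $B_t$. Clipping always provides one. Let $\bar\rho\in(0,1)$ bound $\rho$ on $\mathcal B$. Superscripts $\mathrm s$ and $\mathrm a$ denote symmetric and antisymmetric parts.

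**Theorem 4.2.** *Let Assumption 4.1 hold and $\eta\ge\varphi$. Suppose $Q^{\mathrm s}_{\tau_t}(B)\succeq\gamma_QI\succ0$ for all $B\in\mathcal B$ and all large $t$, and*
$$\limsup_{t\to\infty}\ \frac{\varphi_t}{\eta_t}\max_{B\in\mathcal B}\|Q^{\mathrm a}_{\tau_t}(B)\|^2<\frac{\gamma_Q}{\Upsilon_H}.\tag{9}$$
*Then $x_t\to x^\star$ almost surely, and (1) holds.*

Only the antisymmetric part of the mean solver error has to shrink as the averaging slows down. The symmetric part and the variance may stay of constant order.

### 4.2 The critical sketching budget

**Corollary 4.3.** *Under Assumption 4.1, the conclusions of Theorem 4.2 hold in each of the following cases.*

**(a)** *$\eta\ge\varphi$, and either the solves are exact, or $S$ has independent standard Gaussian entries, $C_\tau=0$ and $\max_{\mathcal B}\|K_{\tau_0}\|<1$.*

**(b)** *$\eta>\varphi$ and $C_\tau>C^\star(\bar\rho)$.*

**(c)** *$\eta=\varphi$, $C_\tau=0$, $\tau_0\ge C$ and $C_\varphi/C_\eta\le c\,\tau_0^{-2}\bar\rho^{-2\tau_0}$, where $c,C$ do not depend on the schedules.*

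Part (b) matches Theorem 3.3(a).

**Corollary 4.4.** *Fix Kaczmarz sketches, $d\ge4$, $\bar\rho\in(1-1/d,1)$ and $\eta>\varphi$. Consider all instances that satisfy Assumption 4.1 and $\rho(B_t)\le\bar\rho$ almost surely for every $t$.*

**(a)** *If $C_\tau>C^\star(\bar\rho)$, then (1) holds on every instance, for every $\tau_0\ge1$.*

**(b)** *If $C_\tau<C^\star(\bar\rho)$, there is an instance on which $\bar x_t$ is inconsistent for all sufficiently large $\tau_0$.*

Since $1/\log(1/\bar\rho)\ge d-1$ and a Kaczmarz step costs order $d$, slow averaging forces this solver to spend at least order $d^2\log t$ operations per iteration in the worst case.

## 5 Conclusion

For exponents in $(1/2,1)$, a Kaczmarz budget that is fixed independently of the schedules guarantees optimal efficiency exactly when $\eta<\varphi$. For $\eta>\varphi$, the budget must grow logarithmically, and we have determined the leading constant. Gaussian sketches avoid this growth because their mean sketched inverse is symmetric.

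The lower bound concerns the method (2)–(4), rather than all online estimators, and its proof uses an exactly double eigenvalue. We have not treated $C_\tau=C^\star$, dimensions two and three, or exponents outside $(1/2,1)$.

# Appendix

## A Additional Discussion

• **Ideas used in the lower bound.** Acceleration by an azimuthal force is familiar from the study of curl forces (Berry and Shukla, 2012). Here such a force arises from the gradient of a convex function, through the preconditioner. The rotating coordinates are those of classical averaging theory (Sanders et al., 2007). The product bound in the proof of Theorem 3.3(b) is a discrete version of Levinson's diagonalization argument. We prove the versions we need.

• **Ideas used in the upper bound.** Energies with a cross term are standard for the heavy ball (Gadat et al., 2018), and the convex conjugate appears in the analysis of Maddison et al. (2018). Our cross term is a Fenchel–Young gap, weighted so that only $Q^{\mathrm a}$ survives in the indefinite part of the drift. The summation by parts for $m_t$ follows Wang, Ye and Na (2026).

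## B Preparation Lemmas

**Lemma B.1.** *Let $\mathcal B$ be a compact set of positive definite matrices. Then $\rho$ is continuous and $\max_{\mathcal B}\rho<1$. If $\bar\rho\in(0,1)$ bounds $\rho$ on $\mathcal B$, then uniformly over $B,B'\in\mathcal B$ and $\tau\ge1$,*
$$\mathbb E\|\tilde K\|^2\le C\bar\rho^{\,\tau},\qquad \|K_\tau(B)\|\le C\tau\bar\rho^{\,\tau},\qquad \|Q_\tau(B)-Q_\tau(B')\|\le C\|B-B'\|.$$

*Proof.* The first bound follows by summing Lemma 2.1 over a basis.

Replacing $S$ by an orthonormal basis of its range leaves $\tilde Z$ unchanged. Hence $\tilde Z$ is Lipschitz in $B$, uniformly in $S$. Also, $y^\top Z(B)y=0$ forces $S^\top By=0$ almost surely, and so $y=0$. Thus $\mu$ is bounded below on $\mathcal B$, and $Z,\mu,\nu,s$ are Lipschitz.

The $2d\times2d$ block matrix $M(Z(B))$ is therefore Lipschitz in $B$. It is orthogonally similar to a direct sum of bounded $2\times2$ matrices of spectral radius at most $\bar\rho$. Schur triangularization bounds its $k$th power by $C(k+1)\bar\rho^{\,k}$, which gives the second bound. Telescoping gives $\|K_\tau(B)-K_\tau(B')\|\le C\tau^3\bar\rho^{\,\tau}\|B-B'\|$, which gives the third. ∎

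**Lemma B.2** (Kusmin–Landau). *If the increments $\Delta_t=\phi_{t+1}-\phi_t$ are monotone and lie in $[\lambda,\pi]$ on an interval of integers, with $\lambda>0$, then $|\sum_te^{\pm\mathrm i\phi_t}|\le C/\lambda$ over that interval. The constant is absolute.*

*Proof.* Write $e^{\mathrm i\phi_t}=-\frac12\{1+\mathrm i\cot(\Delta_t/2)\}(e^{\mathrm i\phi_{t+1}}-e^{\mathrm i\phi_t})$ and sum by parts. ∎

**Lemma B.3** (Robbins and Siegmund, 1971). *Let $V_t,\alpha_t,\beta_t\ge0$ be $\mathcal F_{t-1}$-measurable, with $\mathbb E[V_{t+1}\mid\mathcal F_{t-1}]\le V_t-\alpha_t+\beta_t$ and $\sum\beta_t<\infty$ almost surely. Then $V_t$ converges and $\sum\alpha_t<\infty$ almost surely.*

We will also use the following consequence of (2):
$$g_t=m_t+(\eta_t^{-1}-1)(m_t-m_{t-1}).\tag{10}$$

## C Proofs of Section 3

Throughout this section, $\rho=\rho(A)$.

### C.1 Proof of Lemma 3.2

• **Part (a).** Since $\mu<\lambda_3\le1$, we have $\rho\in(0,1)$. The matrix $M(\mu)$ is upper triangular and entrywise nonnegative, with $M_{12}>0$ and $M_{22}=\rho$. Hence $p_\tau(\mu)\ge M_{12}\rho^{\tau-1}$.

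For $\lambda\in(\mu,1]$, (3) and $s^2\le\mu$ give $\operatorname{tr}M(\lambda)\ge0$ and
$$0\le\det M(\lambda)=\frac{\rho(1-\lambda)}{1+s}<\rho^2,\qquad \det(\rho I-M(\lambda))=\frac{\rho(\lambda-\mu)}{\nu(1+s)}>0.$$
Nonreal eigenvalues have modulus below $\rho$ by the first relation. Real eigenvalues are nonnegative and lie on the same side of $\rho$ by the second, so both are below $\rho$ by the first. Thus $p_\tau(\lambda_j)=o(\rho^\tau)$ for $j\ge3$. All frequencies tend to one, and (6) follows.

• **Part (b).** Let $A=A_0\oplus A_0\oplus I_{d-4}$, where
$$A_0=\begin{pmatrix}1+b&2b\\2b&1+4b\end{pmatrix},\qquad b>0.$$
The cosine $\psi$ between the columns of $A_0$ is positive and continuous in $b$. It tends to $0$ as $b\to0$ and to $1$ as $b\to\infty$.

We have $Z(A)=d^{-1}(Z_0\oplus Z_0\oplus I)$ with $Z_0=A_0\Delta A_0$, where $\Delta$ is the diagonal matrix of inverse squared column norms. The eigenvalues of $Z_0$ are $1\pm\psi$. The column norms differ, so $\Delta$, and hence $Z_0$, does not commute with $A_0$. Noncommuting symmetric $2\times2$ matrices have no common eigenvector. Therefore $A$ is admissible.

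Each normalized column $n_j$ of $A$ satisfies $n_j^\top Z^{-1}n_j=d$. Thus $\nu=d$ and $\rho=1-\sqrt{1-\psi}/d$, which proves the first assertion.

At $b=0$, the matrix $M(1/d)$ has the distinct eigenvalues $(d-1)/(d+1)<1-1/d$. Hence, for small $b$, each $M(\lambda_j)$ has eigenvalues $0<\kappa_-<\kappa_+$ with $p_1(\lambda_j)=1-\lambda_j>\kappa_-$. The Cayley–Hamilton identity gives $p_{k+1}-\kappa_-p_k=\kappa_+^k(p_1-\kappa_-)$, so every $p_k(\lambda_j)$ is positive.

Fix $j\ge3$ and let $y_k=M(\lambda_j)^k(1,1)^\top$. By (3),
$$y_{k+1}=M(\mu)y_k-\frac{\lambda_j-\mu}{1-\lambda_j}\,p_{k+1}(\lambda_j)\begin{pmatrix}1\\ s/\mu\end{pmatrix}.$$
The matrix $M(\mu)$ is nonnegative, with row sums $1-\mu$ and $\rho$. Therefore $p_\tau(\lambda_j)<p_\tau(\mu)\le1-\mu$ for all $\tau\ge1$.

By continuity and Lemma B.1, $\sup_\tau|p_\tau(\lambda_j)-p_\tau(\mu)|\to0$ as $b\to0$. So $0<\sigma_1<\sigma_j\le3\sigma_1/2$ for all $\tau\ge1$ when $b$ is small. Decreasing the constant $c_A$ of part (a) gives $\tau_A=1$.

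• **Part (c).** Take
$$A=I+b\,\Xi,\qquad \Xi=\Xi_0\oplus\Xi_0\oplus0,\qquad \Xi_0=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
The law of the projector $P$ onto the range of $S$ is invariant under signed permutations. The symmetries of $A$ then force $Z(A)=Z_0\oplus Z_0\oplus z'I$.

The derivative of $Z(A)$ at $b=0$ is $\mathbb E[\Xi P+P\Xi-2P\Xi P]$. This multiplies the traceless diagonal part of $\Xi$ by a scalar $\alpha$ and the off-diagonal part by a scalar $\beta$. For coordinate subsets and Rademacher vectors, respectively,
$$(\alpha,\beta)=\Big(0,\frac{2k(d-k)}{d(d-1)}\Big),\qquad (\alpha,\beta)=\Big(\frac2d,\frac2d-\frac4{d^2}\Big).$$
Writing $Z(I)=zI$, we obtain
$$Z_0=zI+b\begin{pmatrix}\alpha&\beta\\ \beta&-\alpha\end{pmatrix}+O(b^2),\qquad z'=z+O(b^2).$$
For small $b>0$, the lower eigenvalue of $Z_0$ is simple and below $z'$. Since $\alpha\ne\beta$, $Z_0$ does not commute with $\Xi_0$. Admissibility follows as in part (b). ∎

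### C.2 Proof of Theorem 3.3

We write vectors in the basis $q_1,\dots,q_d$. Define
$$\omega_t=\sqrt{\varphi_t\eta_t},\qquad \epsilon_t=\sqrt{\eta_t/\varphi_t},\qquad k_t=\sqrt{\epsilon_{t+1}/\epsilon_t}=1+O(1/t).$$
Then $\eta_t=\omega_t\epsilon_t$, $\sum\omega_t^2<\infty$ and $\omega_t^2+1/t=o(\eta_t)$. Also, $t\epsilon_t$ increases to infinity and $\sum_{i<t}\epsilon_i\le2t\epsilon_t$.

For $t\ge1$, rescale the state by
$$X_t=\sqrt{\epsilon_t}\,x_t,\qquad Y_t=A^{-1}m_{t-1}/\sqrt{\epsilon_t},\qquad b_t=\|B_t-A\|/\epsilon_t.$$
Let $G=A^{-1}\nabla h$. Since $h$ is homogeneous of degree zero, whenever $x_t\in\mathcal D$ the method reads
$$\begin{aligned}Y_t^+&=(1-\eta_t)Y_t+\omega_tX_t+\eta_tG(X_t)+\sqrt{\eta_t\omega_t}\,A^{-1}\xi_t,\\ X_{t+1}&=k_t(X_t-\omega_t\tilde Q_tAY_t^+),\qquad Y_{t+1}=Y_t^+/k_t,\\ H_t&=A+\epsilon_t\nabla^2h(X_t).\end{aligned}\tag{11}$$
With $D_t=\operatorname{diag}(\sigma_j(\tau_t))$, Lemma B.1 gives
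$$\|Q_tA-D_t^2\|\le C\epsilon_tb_t.\tag{12}$$

Next we remove the fast rotation. Put $\Theta_t=\sum_{i<t}\omega_iD_i$ and
$$\hat a_t=e^{-\mathrm i\Theta_t}(X_t+\mathrm iD_tY_t),\qquad a_t=J\hat a_t.$$
Here $J$ replaces the first two coordinates by $(\hat a_1+\mathrm i\hat a_2)/2$ and $(\hat a_1-\mathrm i\hat a_2)/2$, and fixes the others. The real-linear map $(X_t,Y_t)\mapsto a_t$ and its inverse are uniformly bounded.

For $\Theta=\operatorname{diag}(\theta_j)$ with $\theta_1=\theta_2$, the position $X=X(a,\Theta)$ is given by
$$u(X)=e^{\mathrm i\theta_1}a_1+e^{-\mathrm i\theta_1}\bar a_2,\qquad X_j=\operatorname{Re}(e^{\mathrm i\theta_j}a_j)\quad(j\ge3).\tag{13}$$
Let $|a|_\perp=\sum_{j\ge2}|a_j|$, and define the compact sets
$$\mathcal C_R=\{a:\ |a_1|\le R,\ \ |a_1|-|a|_\perp\ge R^{-2}\}.$$
By (13), $a\in\mathcal C_R$ implies $|u(X)|\ge R^{-2}+\sum_{j\ge3}|X_j|$. In particular,
$$R^{-2}\le|u(X)|\le\|X\|\le2|u(X)|.\tag{14}$$

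Put $R_0=2\max\{1,1/c_A,\sup_{\tau\ge\tau_A}\sigma_1(\tau)\}$ and $\varsigma=\limsup_t\epsilon_t\rho^{-\tau_t}$. The next lemma says that $\mathcal C_R$ is a trap. It is proved in Appendix C.3.

**Lemma C.1.** *For $R\ge R_0$ there is $\delta>0$, independent of the schedules, with the following property. If $\varsigma\le\delta^2$, there are deterministic $r_T\to0$ such that, on $\{a_T\in\mathcal C_R,\ b_T\le\delta\}$, both statements below hold with conditional probability at least $1-r_T$ given $\mathcal F_{T-1}$.*

*(i) For all $t\ge T$, we have $a_t\in\mathcal C_{2R}$, $b_t\le1$ and $x_t\in\mathcal D$.*

*(ii) If $\varsigma=0$, then $|a_{t,1}|\to\sqrt\sigma$ and $|a_t|_\perp\to0$.*

• **Behavior in the trap.** Under (i), $\|m_{t-1}\|+\|\nabla h(x_t)\|\le C\sqrt{\epsilon_t}$. Summing (10) by parts gives $\sum_{i<t}g_i=\sum_{i<t}m_i+O(1/\eta_t)$, and $1/\eta_t=o(t)$. For $i\ge T$ we have $g_i=Ax_i+\nabla h(x_i)+\xi_i$. The strong law therefore yields
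$$\limsup_t\|\bar x_t\|\le C\lim_t\sqrt{\epsilon_t}.\tag{15}$$

In parts (a) and (b), $\epsilon_t\to0$ and $\varsigma=0$. Statements (i) and (ii), together with (13) and (15), then imply $\mathcal E$.

In part (c), take $R=R_0$. Here $\epsilon_t\le\varsigma=\sqrt{C_\eta/C_\varphi}\,\rho^{-\tau_0}$. A large constant in the hypothesis ensures that $\varsigma\le\delta^2$ and that the right side of (15) is at most $\|x^\star\|/2$. Since $\|x_t\|\ge L$ on $\mathcal D$, statement (i) implies the conclusion of (c).

It remains to show that the method enters the trap.

• **Proof of parts (a) and (c).** We claim that there is $\vartheta<1$ such that, for all $t\ge1$, $y\in\mathbb R^d$ and $r>0$,
$$\mathbb P\big(\|x_{t+1}-y\|\le\max\{\vartheta\|x_t-y\|,r\}\mid\mathcal F_{t-1}\big)>0.\tag{16}$$
Choose $\kappa\in(0,1)$ with $\mathbb E[\|\tilde Q_tQ_t^{-1}\|^2\mid\mathcal F_{t-1}]\le1/\kappa$ for all $t$. If $m_t=\kappa Q_t^{-1}(x_t-y)/\varphi_t$, the mean of $\|x_{t+1}-y\|^2$ over the sketches is at most $(1-\kappa)\|x_t-y\|^2$. This mean is continuous in $m_t$, and $m_t$ has a positive conditional density. So (16) holds with $\vartheta^2=1-\kappa/2$.

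Fix a large $T$. Let $(X^\circ,Y^\circ)$ correspond at time $T$ to $a=(1,0,\dots,0)$, an interior point of $\mathcal C_{R_0}$. With positive probability, the following events occur in order.

1. The point $x_1$ lies in a ball that does not depend on $T$.
2. By (16) with $y=0$, the iterates enter $\{\|x\|\le L/2\}$ within $O(1)$ steps and stay there until time $T-\lceil C\log T\rceil$.
3. By (16) with $y=X^\circ/\sqrt{\epsilon_T}$, the following steps give $\|x_{T-1}-y\|\le1/T$, provided $C$ is large.
4. The last step has $\|Y_T-Y^\circ\|\le1/T$ and $\|\tilde Q_{T-1}\|\le C$.

Then $\|X_T-X^\circ\|=O(1/T+\omega_T)$, so $a_T\in\mathcal C_{R_0}$. All but $O(\log T)$ of the sampled Hessians equal $A$, so $b_T=O(\log T/(T\epsilon_T))\le\delta$. Choosing $T$ with $r_T<1$ proves both parts.

• **Proof of part (b).** Constants may now depend on $(\varphi_t,\eta_t)$, but not on $\tau_0$ or $\Lambda$. Let $w_t=(X_t,Y_t)$. The linear part $\mathcal T_t$ of (11) acts on the $j$th pair of coordinates by
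$$\mathcal T_{t,j}=\begin{pmatrix}k_t&0\\0&k_t^{-1}\end{pmatrix}\begin{pmatrix}1-\sigma_j^2\omega_t^2&-\sigma_j^2\omega_t(1-\eta_t)\\ \omega_t&1-\eta_t\end{pmatrix},\qquad \det\mathcal T_{t,j}=1-\eta_t.$$
Set $\pi_t=\prod_{i=1}^{t-1}(1-\eta_i)$ and $\Pi_t=\pi_t^{-1/2}\mathcal T_{t-1}\cdots\mathcal T_1$. We first show that
$$\|\Pi_t\|+\|\Pi_t^{-1}\|\le C.\tag{17}$$

The matrices $(\mathcal T_{t,j}-I)/\omega_t$ converge to $\left(\begin{smallmatrix}0&-\sigma_j^2\\1&0\end{smallmatrix}\right)$ and have summable increments. Indeed, $k_t^{\pm1},\omega_t,\eta_t,\epsilon_t$ are bounded and monotone, and $(k_t-1)/\omega_t$ tends to zero with increments $O(t^{-2+(\varphi+\eta)/2})$.

For large $t$, the eigenvalues of $\mathcal T_{t,j}$ are therefore complex conjugates of modulus $\sqrt{1-\eta_t}$. The eigenvector matrices $P_t$ can be chosen as smooth functions of $(\mathcal T_{t,j}-I)/\omega_t$. Then $P_t^{\pm1}$ is bounded and $\prod_t\|P_{t+1}^{-1}P_t\|\le C$. These bounds are uniform because $\sigma_j$ ranges over a compact subset of $(0,\infty)$. So each block of $\Pi_t$ is bounded. Each block has determinant one, which proves (17).

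Fix a small $\kappa>0$ and choose $B_0\in\mathcal B$ with $B_0(q_1-\kappa q_2)=Aq_1$. This is possible because $B_0-A$ need only be a symmetric matrix that maps $q_1-\kappa q_2$ to $\kappa Aq_2$. For $\Lambda\ge L$, the first iteration and Lemma B.1 give
$$\mathbb E\|w_1/\Lambda-w^\circ\|^2\le C(\bar\rho^{\,\tau_0}+\Lambda^{-2}),\qquad w^\circ=\Big(\sqrt{\epsilon_1}\{(1-\varphi_0)q_1+\varphi_0\kappa q_2\},\ \frac{q_1}{\sqrt{\epsilon_1}}\Big).\tag{18}$$

In coordinates, any state $(X,Y)$ satisfies $|a_1|^2-|a_2|^2=\sigma(Y_1X_2-X_1Y_2)$. The map $\Pi_t$ preserves this quantity, since its first two blocks are equal and have determinant one. At $w^\circ$ the quantity equals $\sigma\varphi_0\kappa>0$, and the coordinates $j\ge3$ vanish. By (17), there are thus $r>0$ and $R_1$ such that the amplitudes of $\Pi_tw$ lie in $\mathcal C_{R_1}$ for all $t$ whenever $\|w-w^\circ\|\le r$.

Let $\Lambda_t=\Lambda\sqrt{\pi_t}$, $\Lambda_0=\Lambda$ and $\tilde w_t=\Pi_t^{-1}w_t/\Lambda_t$. Fix a large constant $N$, and let $T$ be the first time with $\Lambda_T\le2N$. As $\Lambda\to\infty$, we have $T\to\infty$ and eventually $\Lambda_T\ge N$. Telescoping gives
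$$\sum_{t=1}^{T-1}\eta_t\Lambda_t^{-2}\le\sum_{t=1}^{T-1}(\Lambda_{t+1}^{-2}-\Lambda_t^{-2})\le N^{-2}.\tag{19}$$

Let $T'$ be the first time with $\|\tilde w_t-w^\circ\|>r$. For $t<\min(T,T')$ we have $a_t\in\Lambda_t\mathcal C_{R_1}$. If $N$ is large, (14) and homogeneity give
$$x_t\in\mathcal D,\qquad \|G(X_t)\|\le\frac C{\Lambda_t},\qquad b_t\le\frac C{t\epsilon_t}\sum_{i<t}\frac{\epsilon_i}{\Lambda_i^2}\le\frac C{\Lambda_t^2}.$$
By (11), (12) and (17), the increment $\tilde w_{t+1}-\tilde w_t$ then has conditional mean $O(\eta_t\Lambda_t^{-2})$ and conditional variance $O(\omega_t^2(\bar\rho^{\,\tau_0}+\Lambda_t^{-2}))$.

Choose $N$ so that, by (19), the norms of the means sum to at most $r/3$. By dominated convergence, $\sum_{t<T}\omega_t^2\Lambda_t^{-2}\to0$ as $\Lambda\to\infty$. Doob's inequality and (18) now give
$$\mathbb P(T'>T)\ge1-C\bar\rho^{\,\tau_0}-o(1).$$

On this event, $a_T\in\mathcal C_R$ with $R=\max\{R_0,2NR_1\}$. Using $\epsilon_i\le\eta_i/\omega_T$ and (19) in the sum that bounds $b_T$, we also get $b_T=O(1/(T\eta_T))\to0$. Lemma C.1 completes the proof. ∎

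### C.3 Proof of Lemma C.1

Constants in $C$ and $O(\cdot)$ may depend on the problem and on $R$, but not on $\delta$ or the schedules. Terms $o(1)$ have deterministic bounds that vanish as time grows, and these bounds may depend on both. We first take $\delta$ small and then $T$ large.

Let $T'$ be the first $t\ge T$ with $a_t\notin\mathcal C_{2R}$ or $b_t>1$. For large $t$,
$$\epsilon_t\le\epsilon_t\rho^{-\tau_t}\le2\delta^2.\tag{20}$$
For small $\delta$, (14) therefore gives $x_t\in\mathcal D$ whenever $T\le t<T'$.

• **Step 1: the amplitude recursion.** For $T\le t<T'$, (11) and (12) give
$$\begin{aligned}\mathbb E[X_{t+1}\mid\mathcal F_{t-1}]&=X_t-\omega_tD_t^2Y_t+O(\eta_tb_t)+o(\eta_t),\\ \mathbb E[Y_{t+1}\mid\mathcal F_{t-1}]&=Y_t+\omega_tX_t+\eta_t\{G(X_t)-Y_t\}+o(\eta_t).\end{aligned}$$
Both conditional variances are $O(\omega_t^2)$. In $\hat a_{t+1}$, the factor $e^{-\mathrm i\omega_tD_t}$ cancels the terms of order $\omega_t$. Hence
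$$a_{t+1}=a_t+\eta_t\{\Psi(a_t,\Theta_t)+O(b_t)+o(1)\}+\zeta_t,\tag{21}$$
where, with $\hat a=J^{-1}a$ and $D_\infty=\lim D_t$,
$$\Psi(a,\Theta)=J\Big\{-\frac12\hat a+\frac12e^{-2\mathrm i\Theta}\,\overline{\hat a}+\mathrm ie^{-\mathrm i\Theta}D_\infty G(X(a,\Theta))\Big\}.$$

The term $\zeta_t$ is a martingale difference of conditional variance $O(\omega_t^2)$, plus a term $O(\|D_{t+1}-D_t\|)$. The latter is summable by Lemma B.1, because $\tau_t$ is nondecreasing. Set $\zeta_t=0$ for $t\ge T'$.

Then $\sum_{t\ge T}\zeta_t$ converges almost surely. By Doob's inequality, with conditional probability at least $1-r_T$, its sum over every interval has norm at most $\delta^2$, where $r_T\to0$. The remaining steps are pathwise on this event.

• **Step 2: the resonant terms.** Since $v/u$ is holomorphic,
$$\nabla h=W[\mathrm i/\bar u]+U[-\mathrm i\bar v/\bar u^2],$$
where brackets turn a complex number into a vector in $\mathbb R^2$. By (7), $v$ is a linear combination of $X_3,\dots,X_d$, and $U^\top G$ equals $-\mathrm i/\bar u$ plus a real-linear function of $v/u^2$. By (13),
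$$\frac1u=\frac{e^{-\mathrm i\theta_1}}{a_1}\sum_{k\ge0}\Big(-\frac{\bar a_2}{a_1}\Big)^ke^{-2\mathrm ik\theta_1}.$$
On $\mathcal C_{2R}$, the ratio $|a_2/a_1|$ is bounded away from one. So $\Psi$ and $\nabla^2h(X)$ have Fourier expansions in $\theta$, and the suprema of their coefficients over $\mathcal C_{2R}$ are summable.

The terms of $\mathrm iJe^{-\mathrm i\Theta}D_\infty G$ that do not involve $v$ have first two coordinates $\sigma e^{-\mathrm i\theta_1}/(2\bar u)$ and $-\sigma e^{-\mathrm i\theta_1}/(2u)$. Their constant terms are $\sigma/(2\bar a_1)$ and $0$. Define
$$\Psi_0(a)=\tfrac12\big(-a_1+\sigma/\bar a_1,\ -a_2,\ \dots,\ -a_d\big).$$
Every term of $\Psi-\Psi_0$ then has a phase of one of the following forms, with $j,l\ge3$:
$$n\theta_1\ \ (n\ne0),\qquad -2\theta_j,\qquad n\theta_1\pm\theta_j\ \ (n\text{ odd}),\qquad n\theta_1\pm\theta_j\pm\theta_l\ \ (n\ne0\text{ even}).\tag{22}$$

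The entries of $\nabla^2h$ are linear combinations of $u^{-2}$, $X_ju^{-3}$ and their conjugates. All their phases appear in (22). In particular, *the Hessian of $h$ has no constant term*.

Replace each $\theta_j$ in (22) by $\sigma_j(\tau)$. By (6), the result has modulus at least $c_A\rho^\tau$. Indeed, the only combinations that can have modulus below $\sigma_1$ are $\pm(\sigma_j-\sigma_1)$ and $\pm(\sigma_j+\sigma_l-2\sigma_1)$.

• **Step 3: averaging over blocks.** Set $t_0=T$ and $t_{k+1}=t_k+\lceil\delta/\eta_{t_k}\rceil$. The block $[t_k,t_{k+1})$ has length $o(t_k)$. On it, $\eta_t$ and $\epsilon_t$ vary by a factor $1+o(1)$, and $\tau_t$ takes at most two values. By (21),
$$\|a_t-a_{t_k}\|\le C\delta\qquad\text{for }t_k\le t\le\min(t_{k+1},T').\tag{23}$$

Fix a phase from (22), evaluated at $\Theta_t$. While $\tau_t$ is constant, its increments are monotone and of one sign. Their modulus is at most $\pi$ for large $t$. By Step 2 and (20), it is at least
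$$c_A\omega_t\rho^{\tau_t}\ge c_A\eta_t/(2\delta^2).$$
Lemma B.2 bounds the block average of the corresponding exponential by $C\delta$.

Truncate the Fourier series so that their tails are at most $\delta$, and apply this bound to the finitely many remaining phases. The functions $\Psi$ and $\nabla^2h(X)$ are Lipschitz in $a$ on $\mathcal C_{2R}$. Using (23), on every block with $t_{k+1}\le T'$ we obtain
$$\operatorname{avg}\Psi(a_t,\Theta_t)=\Psi_0(a_{t_k})+O(\delta),\qquad \operatorname{avg}\nabla^2h(X_t)=O(\delta).\tag{24}$$

• **Step 4: the Hessian average.** For $T\le t\le T'$,
$$t(B_t-A)=T(B_T-A)+\sum_{i=T}^{t-1}\epsilon_i\nabla^2h(X_i).$$
By (24), the complete blocks contribute $O(\delta t\epsilon_t)$. The last incomplete block contributes $o(t\epsilon_t)$. Thus
$$b_t\le\frac{T\epsilon_T}{t\epsilon_t}\,b_T+C\delta=O(\delta).\tag{25}$$
Combining (21), (24) and (25), whenever $t_{k+1}\le T'$ we have
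$$a_{t_{k+1}}=a_{t_k}+\delta\Psi_0(a_{t_k})+O(\delta^2).\tag{26}$$

• **Step 5: invariance and convergence.** For $a\in\mathcal C_{2R}$, the point $a'=a+\delta\Psi_0(a)$ satisfies
$$|a_1'|=\Big(1-\frac\delta2\Big)|a_1|+\frac{\delta\sigma}{2|a_1|},\qquad |a'|_\perp=\Big(1-\frac\delta2\Big)|a|_\perp.$$
The first identity is equivalent to
$$|a_1'|-\sqrt\sigma=\Big\{1-\frac\delta2\Big(1+\frac{\sqrt\sigma}{|a_1|}\Big)\Big\}\big(|a_1|-\sqrt\sigma\big).\tag{27}$$
For small $\delta$, the factor in braces lies in $[0,1-\delta/2]$. Since $R\ge\max\{2\sqrt\sigma,2/\sigma\}$, every $a\in\mathcal C_R$ satisfies
$$|a_1'|\le R-\delta R/4,\qquad |a_1'|-|a'|_\perp\ge(1+\delta/2)R^{-2}.$$

These margins absorb the error in (26) when $\delta$ is small. By induction, $a_{t_k}\in\mathcal C_R$ whenever $t_k\le T'$. If $T'$ were finite, (23) and (25) would give $a_{T'}\in\mathcal C_{2R}$ and $b_{T'}\le1$, a contradiction. This proves (i).

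Now suppose $\varsigma=0$, and fix $\delta'\in(0,\delta)$. From some time on, (20) holds with $\delta'$ and all interval sums of $\zeta_t$ are at most $\delta'^2$. Repeat Steps 3 and 4 from that time, using $\delta'$. The first term in (25) tends to zero, so (26) eventually holds with $\delta'$.

Let $\Delta(a)=\big||a_1|-\sqrt\sigma\big|+|a|_\perp$. By (26) and (27), eventually
$$\Delta(a_{t_{k+1}})\le(1-\delta'/2)\Delta(a_{t_k})+C\delta'^2.$$
Together with (23), this gives $\limsup_t\Delta(a_t)\le C\delta'$. Letting $\delta'\to0$ proves (ii). ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 4.2

Translate so that $x^\star=0$ and $f(0)=0$. Put $\ell_t=\varphi_t/\eta_t\ge\ell_0>0$. All estimates hold for $t\ge t_0$, where $t_0$ is large and deterministic.

Assumption 4.1 gives
$$\mathbb E\|\nabla F(x;\xi)-\nabla F(0;\xi)\|^2\le C\|x\|^2.\tag{28}$$
In particular, $x_t$ and $m_t$ have finite second moments for each $t$.

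• **A Lyapunov function.** Let $f^*$ be the convex conjugate of $f$. It is $1/\Upsilon_H$-strongly convex and $1/\gamma_H$-smooth. Define
$$\Phi_t(x,m)=\frac12f(x)+\frac{\ell_t}2m^\top Q_t^{\mathrm s}m+\frac12\{f(x)+f^*(m)-x^\top m\},\qquad V_t=\Phi_t(x_t,m_{t-1}).$$
Write $x=x_t$, $m=m_{t-1}$ and $e=m-\nabla f(x)$. The expression in braces is nonnegative. Hence, up to constant factors,
$$V_t\asymp\|x\|^2+\ell_t\|m\|^2\asymp\|e\|^2+\ell_t\|m\|^2.\tag{29}$$

Given $\mathcal F_{t-1}$, the increments $m_t-m$ and $x_{t+1}-x$ have means $-\eta_te$ and $-\varphi_tQ_t(m-\eta_te)$. By (28) and Lemma B.1,
$$\mathbb E[\|x_{t+1}-x\|^2+\ell_t\|m_t-m\|^2\mid\mathcal F_{t-1}]\le C\varphi_t\eta_t(1+V_t).$$
The partial gradients are $\nabla_x\Phi_t=m/2-e$ and $\nabla_m\Phi_t=\ell_tQ_t^{\mathrm s}m+(\nabla f^*(m)-x)/2$. Taylor's formula gives
$$\begin{aligned}\mathbb E[\Phi_t(x_{t+1},m_t)\mid\mathcal F_{t-1}]\le V_t&-\frac{\varphi_t}2m^\top Q_t^{\mathrm s}m+\varphi_te^\top Q_t^{\mathrm a}m\\&-\frac{\eta_t}2e^\top(\nabla f^*(m)-x)+C\varphi_t\eta_t(1+V_t).\end{aligned}$$

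Since $x=\nabla f^*(\nabla f(x))$, we have $e^\top(\nabla f^*(m)-x)\ge\|e\|^2/\Upsilon_H$. With $y=\sqrt{\ell_t}\|m\|$, the three middle terms are at most
$$-\frac{\eta_t}2\Big\{\gamma_Qy^2-2\sqrt{\ell_t}\,\|Q_t^{\mathrm a}\|\,y\|e\|+\frac{\|e\|^2}{\Upsilon_H}\Big\}.$$
Condition (9) makes this quadratic form uniformly positive definite. By (29),
$$\mathbb E[\Phi_t(x_{t+1},m_t)\mid\mathcal F_{t-1}]\le(1-c\eta_t)V_t+C\varphi_t\eta_t.\tag{30}$$

• **Variation of the preconditioner.** Clipping is nonexpansive in the Frobenius norm. Lemma B.1 therefore gives
$$\|Q_{t+1}-Q_t\|\le C\,\frac{\|H_t\|+\|\tilde B_t\|}{t+1}+\upsilon_t,\qquad \upsilon_t=C\tau_t\bar\rho^{\,\tau_t}\mathbf 1_{\{\tau_{t+1}\ne\tau_t\}},\tag{31}$$
and $\sum\upsilon_t<\infty$.

Let $\iota_t=\|H_t\|-\mathbb E[\|H_t\|\mid\mathcal F_{t-1}]$ and $\iota_t'=t^{-1}\sum_{i<t}\iota_i$. Then $\|H_t\|+\|\tilde B_t\|\le C+\iota_t+\iota_t'$. Since $\ell_{t+1}/\ell_t=1+O(1/t)$ and $Q_t^{\mathrm s}\succeq\gamma_QI$,
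$$V_{t+1}\le\exp\Big(\frac C{t+1}+\psi_t\Big)\Phi_t(x_{t+1},m_t),\qquad \psi_t=C\Big(\frac{\iota_t+\iota_t'}{t+1}+\upsilon_t\Big).$$

The series $\sum\psi_t$ converges almost surely. Indeed, $\sum\iota_t/(t+1)$ is an $L^2$-bounded martingale, and $\mathbb E|\iota_t'|=O(t^{-1/2})$. So $\Gamma_t=\exp(\sum_{i=t_0}^{t-1}\psi_i)$ is $\mathcal F_{t-1}$-measurable and has a finite positive limit. By (30) and $1/t=o(\eta_t)$,
$$\mathbb E[V_{t+1}/\Gamma_{t+1}\mid\mathcal F_{t-1}]\le(1-c\eta_t)V_t/\Gamma_t+C\varphi_t\eta_t/\Gamma_t.\tag{32}$$
Lemma B.3 and $\sum\eta_t=\infty$ imply $V_t\to0$. Thus $x_t\to x^\star$ almost surely.

• **Localized rates.** Let $T_k=\inf\{t\ge t_0:\Gamma_t\notin[1/k,k]\}$. Then $\{T_k>t\}\in\mathcal F_{t-1}$, and $\mathbb P(T_k=\infty)\to1$ as $k\to\infty$.

Fix $k$. By (32), the numbers $y_t=\mathbb E[V_t\Gamma_t^{-1}\mathbf 1_{\{T_k>t\}}]$ satisfy $y_{t+1}\le(1-c\eta_t)y_t+Ck\eta_t\varphi_t$. Since $\varphi_{t+1}/\varphi_t=1-o(\eta_t)$, induction gives $y_t=O(\varphi_t)$. By (29) and (2),
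$$\mathbb E[\|x_t\|^2\mathbf 1_{\{T_k>t\}}]=O(\varphi_t),\qquad \mathbb E[\|m_t\|^2\mathbf 1_{\{T_k>t\}}]=O(\eta_t).\tag{33}$$

• **Asymptotic normality.** Equations (4) and (10) give
$$g_i=(\eta_i^{-1}-1)(m_i-m_{i-1})+\frac{Q_i^{-1}(x_i-x_{i+1})}{\varphi_i}-Q_i^{-1}(\tilde Q_i-Q_i)m_i.$$
We sum over $t_0<i<t$ and bound each of the three sums in $L^1$ on $\{T_k=\infty\}$.

1. Summation by parts and (33) bound the first sum by $C\eta_t^{-1/2}+C\sum_{i<t}i^{-1}\eta_i^{-1/2}=O(\eta_t^{-1/2})$.
2. By (31), the increments of $Q_i^{-1}/\varphi_i$ have $L^2$ norm $O((i^{-1}+\upsilon_i)/\varphi_i)$. Summation by parts, Cauchy–Schwarz and (33) bound the second sum by $O(\varphi_t^{-1/2})$.
3. After inserting $\mathbf 1_{\{T_k>i\}}$, the third sum is a martingale with second moment $O(\sum_{i<t}\eta_i)=o(t)$.

All three sums are therefore $o(\sqrt t)$ in $L^1$ on this event. On the other hand,
$$g_i=B^\star x_i+\nabla F(0;\xi_i)+\{\nabla f(x_i)-B^\star x_i\}+\{g_i-\nabla f(x_i)-\nabla F(0;\xi_i)\}.$$
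The first expression in braces is $O(\|x_i\|^2)$. Its localized sum has $L^1$ norm $O(\sum_{i<t}\varphi_i)=o(\sqrt t)$. The second is a martingale difference. By (28) and (33), its localized sum has second moment $O(\sum_{i<t}\varphi_i)=o(t)$.

Letting $k\to\infty$ removes the localization and yields
$$\sqrt t\,(\bar x_t-x^\star)=-\frac1{\sqrt t}\sum_{i<t}(B^\star)^{-1}\nabla F(x^\star;\xi_i)+o_p(1).$$
The central limit theorem gives (1). ∎

### D.2 Proof of Corollary 4.3

• **Part (a).** For Gaussian sketches, $Z(OBO^\top)=OZ(B)O^\top$ for every orthogonal $O$. Taking reflections along the eigenvectors of $B$ shows that $Z(B)$ commutes with $B$. Hence $Q_{\tau_0}(B)$ is symmetric, with smallest eigenvalue at least $(1-\|K_{\tau_0}(B)\|)/\|B\|$. The left side of (9) is zero. Exact solves correspond to $\tilde K=0$, for which the bounds of Lemma B.1 are trivial and the same proof applies.

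• **Parts (b) and (c).** Lemma B.1 gives $\|Q_\tau(B)-B^{-1}\|\le C\tau\bar\rho^{\,\tau}$. So $Q_\tau^{\mathrm s}$ is uniformly positive definite for large $\tau$, and $\|Q_\tau^{\mathrm a}\|\le C\tau\bar\rho^{\,\tau}$. In part (b), the expression in (9) is
$$O\big(t^{\,\eta-\varphi-2C_\tau\log(1/\bar\rho)}\log^2t\big)\to0.$$
In part (c), it is at most $C(C_\varphi/C_\eta)\tau_0^2\bar\rho^{\,2\tau_0}$, which satisfies (9) when $c$ is small. ∎

### D.3 Proof of Corollary 4.4

For part (a), let $\mathcal B$ consist of $B_0$ and all $B$ with $\gamma_BI\preceq B\preceq\Upsilon_BI$ and $\rho(B)\le\bar\rho$. This set is compact, so Corollary 4.3(b) applies.

For part (b), Lemma 3.2(b) gives an admissible $A$ with $\rho(A)<\bar\rho$ and $C_\tau<C^\star(\rho(A))$. In the construction of (8), take the ball $\mathcal B$ so small that $\rho\le\bar\rho$ on it, and take $B_0=A$. This instance belongs to the stated class. By Theorem 3.3(a), for every $\tau_0\ge\tau_A$, the averaged iterate converges to $0\ne x^\star$ with positive probability. ∎
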